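# Gaussian Process Optimization in High Dimension: A Sharp Lengthscale Threshold for No Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse Gaussian process (GP) optimization scales when the effective dimension of the explored points is small. We determine when the regret and the effective dimension can be polynomial in the input dimension $d$, for a GP prior on the unit sphere.

For the Matérn kernel with smoothness $\nu>2$, the answer changes at the lengthscale $\ell_c=\sqrt{\nu/(\nu-2)}$. Above $\ell_c$, an algorithm with $O(d)$ time per step has Bayesian regret $O(d\sqrt T)$ and effective dimension $O(d\log T)$, up to horizons exponential in $d$. Below $\ell_c$, and at every lengthscale if $\nu\le2$, every algorithm has regret at least $Td^{-1/2-o(1)}$ at every polynomial horizon.

The lower bound is unconditional and covers a wide class of isotropic kernels. It needs no overlap gap, the geometric obstruction on which hardness results for random landscapes usually rest.

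**Keywords:** Bayesian optimization; regret; effective dimension; lengthscale; lower bounds; spin glasses

## 1 Introduction

In GP optimization, a learner maximizes an unknown function $f$ from $T$ noisy evaluations. GP-UCB (Srinivas et al., 2010) does so with sublinear regret but at a high computational cost. BKB (Calandriello et al., 2019) ties both regret and cost to the effective dimension $d_{\rm eff}$ of the evaluated points. Its authors observe that the resulting dictionary is, in practice, smaller than exponential in $d$. They also expect infinite arm sets to be tractable when $d_{\rm eff}$ is small.

This leaves open when a good learner can keep $d_{\rm eff}$ small. A learner that finds the optimum early explores little. One that must rule out many distant peaks explores a lot, however it stores its posterior. Several lines of work bear on the question.

**Fixed dimension:** Bayesian regret of order $\sqrt T$, up to logarithms, is known for smooth priors (Scarlett, 2018; Iwazaki, 2025), with $d$ treated as a constant. The lower bounds of Scarlett et al. (2017) concern worst-case functions, not draws from the prior.

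**Long lengthscales:** Hvarfner et al. (2024) and Xu et al. (2025) find that standard methods work in high dimension once the lengthscale is comparable to the diameter of the domain. They do not identify a critical ratio.

**Random landscapes:** An isotropic GP on a sphere is a spherical spin glass. Such a function has only two critical points when its linear part is strong enough (Fyodorov, 2015; Belius et al., 2022). Huang and Sellke (2023) prove a robust form of this for analytic covariances. The presence of many critical points does not by itself imply hardness.

**Overlap gaps:** Hardness results for these landscapes typically use forbidden distances between near-optimal points, and apply to stable algorithms (Gamarnik and Jagannath, 2021; Huang and Sellke, 2021). Without such a gap, a $1-\varepsilon$ fraction of the maximum is reachable in polynomial time for analytic covariances (Subag, 2021; Sellke, 2024a). Huang and Sellke (2025) prove low-degree hardness of finding stable local optima. None of this bounds the regret of an arbitrary learner.

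### 1.1 Contributions

Write the kernel as $k(x,x')=\xi(x\cdot x')$. Our main result, Theorem 2, applies when $\xi''(1)>\xi'(1)$ and the Taylor coefficients of $\xi$ decay at most geometrically. It shows that no learner has regret $\mathrm{poly}(d)\,T^{1-c}$, for any $c>0$. The learner may use unlimited computation.

The proof does not assume an overlap gap. It creates a narrow, shallow gap around the maximizer by a change of measure, at a cost of only $d^{-o(1)}$ in probability.

Theorem 1 shows that the condition is sharp. It extends the known landscape results to kernels of finite smoothness and combines them with a standard gradient estimator.

Together the theorems locate the threshold for all Matérn and rational quadratic kernels. For Matérn-5/2, it is $\sqrt5$ times the radius of the domain.

## 2 Background

**Notation.** $\mathbb S$ is the unit sphere of $\mathbb R^d$, and $\exp_x$ is its exponential map. The constants $c,C>0$ depend only on the kernel and the noise level. Limits are taken as $d\to\infty$, and "w.h.p." means with probability tending to one.

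**Online optimization under bandit feedback.** A function $f\sim\mathrm{GP}(0,k)$ is drawn on $\mathbb S$. At step $t$, a possibly randomized learner picks $x_t\in\mathbb S$. It observes $f(x_t)$ plus independent $N(0,\sigma^2)$ noise, where $\sigma>0$ is fixed. With $f^\star=\max f$ and $K_T=[k(x_s,x_t)]_{s,t\le T}$, define
$$R_T=\sum_{t\le T}\big(f^\star-f(x_t)\big),\qquad d_{\rm eff}=\operatorname{Tr}K_T(K_T+\sigma^2I)^{-1}.$$
Expectations include the draw of $f$.

**Kernels.** We take $\xi(q)=\sum_{j\ge0}a_jq^j$, independent of $d$, with $a_j\ge0$ and $\xi(1)<\infty$. Then
$$f=\sum_jf_j,\qquad f_j(x)=\sqrt{a_j}\,\langle G_j,x^{\otimes j}\rangle,$$
where the $G_j$ are independent standard Gaussian tensors. The two theorems use the following assumptions respectively.

* **(S)** $k(x,x')=\mathbb E\,e^{-V|x-x'|^2/2}$ for a random $V>0$ with $\mathbb EV^{2+\eta}<\infty$ for some $\eta>0$. In this case $\xi'(1)=\mathbb EV$ and $\xi''(1)=\mathbb EV^2$.
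* **(H)** $\xi(1)-\xi(q)\le C(1-q)^\eta$ for some $\eta>0$, and $a_j\ge c^{j+1}$ for all $j$.

Every Matérn kernel satisfies (H), and satisfies (S) if $\nu>2$. Rational quadratic kernels satisfy both. See Appendix A.

## 3 Long Lengthscales

### 3.1 The algorithm

We use gradient ascent with a spherical gradient estimate (Flaxman et al., 2005; Shamir, 2017). A restart keeps the iterate away from the minimizer. Let $n=d-1$ and $a=\sqrt{a_1}$. Fix $\bar x_0\in\mathbb S$ and a constant $A$.

> **Algorithm 1.** For $i=0,1,\dots$, set $\beta_i=A/(i+d)$ and $\delta_i=(d/(i+d))^{1/4}$.
> 1. Evaluate $\bar x_i$. If the reward is below $-a\sqrt n/2$, set $\bar x_{i+1}=\bar x_0$ and skip steps 2 and 3.
> 2. Draw a uniform unit vector $u\perp\bar x_i$. Evaluate $\exp_{\bar x_i}(\pm\delta_iu)$, obtaining $y_\pm$.
> 3. Set $\hat g=\sqrt n\,(y_+-y_-)\,u/(2\delta_i)$ and $\bar x_{i+1}=\exp_{\bar x_i}(\beta_i\hat g)$.

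### 3.2 Complexity analysis

Each step takes $O(d)$ time and space, and no acquisition function is maximized.

**Theorem 1.** *Assume (S) and $\xi''(1)<\xi'(1)$. For a suitable $A$, all large $d$ and all $T\le e^{cd}$, Algorithm 1 satisfies*
$$\mathbb ER_T\le Cd\sqrt T,\qquad \mathbb E\,d_{\rm eff}\le Cd\log(2+T/d).$$

The regret is measured against the global maximum. Both bounds have the order familiar from $d$-dimensional linear bandits, although a constant share of the variance of $f$ is nonlinear.

## 4 Regret Analysis at Short Lengthscales

**Theorem 2.** *Assume (H), and that $\xi''(1)>\xi'(1)$ or $\xi''(1)=\infty$. Fix $p,\zeta>0$. For all large $d$, every learner satisfies*
$$\Pr\big(f^\star-f(x_t)\ge d^{-1/2}\ \text{ for all }t\le d^p\big)\ge d^{-\zeta}.$$
*In particular, $\mathbb ER_T\ge Td^{-1/2-\zeta}$ for all $T\le d^p$.*

The exponent $1/2+\zeta$ does not depend on $p$. Thus no polynomial budget pushes the expected error polynomially below $d^{-1/2}$.

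Call a kernel *polynomially learnable* if there are learners and constants $C,c>0$ such that, for every $p$ and all large $d$, $\mathbb ER_T\le d^CT^{1-c}$ whenever $T\le d^p$. Theorem 2 with large $p$ rules this out.

**Corollary 3.** *The Matérn kernel with smoothness $\nu$ and lengthscale $\ell$ is polynomially learnable if $\nu>2$ and $\ell^2>\nu/(\nu-2)$. It is not if $\nu\le2$, or if $\nu>2$ and $\ell^2<\nu/(\nu-2)$. For the rational quadratic kernel with shape $\mu$, the threshold is $\ell^2=1+1/\mu$.*

The same threshold limits what sketching can save.

**Corollary 4.** *Under the assumptions of Theorem 2, let $d^2\le T\le d^p$. Run GP-UCB on a minimal $(dT)^{-C}$-net of $\mathbb S$, with $C$ large and confidence parameter $(dT)^{-4}$. Then $\mathbb E\,d_{\rm eff}\ge Td^{-2-o(1)}$.*

*Proof.* The net has log-cardinality $O(d\log(dT))$. On their confidence event, Lemmas 5.1–5.4 of Srinivas et al. (2010) bound the squared regret on the net by $CTd\log(dT)\log\det(I+K_T/\sigma^2)$. The log-determinant is at most $Cd_{\rm eff}\log T$ (Calandriello et al., 2019, Appendix B). By (1) below, discretization and the failure event add $O(1)$ to the expected regret. Hence
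$$\mathbb ER_T\le C\log(dT)\sqrt{dT\,\mathbb E\,d_{\rm eff}}+C.$$
Now apply Theorem 2. ∎

A leverage score dictionary for this trajectory therefore has expected size at least $Td^{-2-o(1)}$.

### 4.1 Proof sketch

**The centre.** All near-maximizers lie at almost the same distance from a point $m$. Seen from $m$, a positive share of the peaks competing with the maximizer $v$ are nearly orthogonal to $v$.

**Lowering the maximizer.** Lower $f$ by $s\asymp\log d/\sqrt d$ at every point that is not nearly orthogonal to $v$. Call the result $f^\downarrow$. With constant probability, this multiplies the prior density by $d^{p+1}$. So many different pairs $(f,v)$ must lead to the same $f^\downarrow$. The corresponding points $v$ are nearly orthogonal to one another, and each query correlates with only boundedly many of them. A learner run on $f^\downarrow$ therefore misses $v$ with constant probability.

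**Raising it back.** Now raise a slightly smaller region around $v$ until $v$ is the maximizer again. Call the result $f^\uparrow$. A learner that misses $v$ cannot see this change, and so it fails on $f^\uparrow$.

**The cost.** Up to a small error, $f^\uparrow$ is $f$ with a thin moat around $v$. The moat meets a share of the competing peaks that vanishes with its width. Functions like $f^\uparrow$ consequently have prior probability at least $d^{-\zeta}$.

The changes of measure are inspired by stochastic stability (Aizenman and Contucci, 1998) and by the invariance principle of Panchenko (2013). We use them as exact identities at finite $d$, which lets us control polynomially small probabilities.

## 5 Discussion

**No overlap gap.** Concavity of $\xi''^{-1/2}$ is the standard criterion for full replica symmetry breaking, the regime with no overlap gap (Chen and Sen, 2017, Proposition 2). For Matérn-5/2,
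$$\xi''(q)=\frac{25}{3\ell^4}\,e^{-\sqrt{10(1-q)}/\ell},$$
and the criterion holds throughout $5/2\le\ell^2<5$. Reaching the threshold for this kernel thus calls for an argument that works without a gap.

**The Gaussian kernel.** Theorem 1 covers it for $\ell>1$. Theorem 2 does not cover it, because its coefficients decay faster than geometrically.

**Other limits.** We do not treat the critical lengthscale, noiseless evaluations, or domains such as the cube. We do not claim that the gap $d^{-1/2}$ or the probability $d^{-\zeta}$ is optimal.

## Appendix A. Checking the assumptions

Let $\Gamma_r$ have the Gamma distribution with shape $r$ and unit scale. For a scale mixture, $a_j=\mathbb E[e^{-V}V^j/j!]$ and $1-\xi(q)\le(1-q)^\eta\,\mathbb EV^\eta$ for $\eta\le1$.

The Matérn kernel has $V=\nu/(\ell^2\Gamma_\nu)$. Its positive moments are finite exactly below order $\nu$. For $\nu>2$,
$$\mathbb EV^2/\mathbb EV=\nu/((\nu-2)\ell^2).$$

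The rational quadratic kernel has $V=\Gamma_\mu/(\mu\ell^2)$, and the ratio is $(1+1/\mu)/\ell^2$.

In both cases, restricting the expectation to $V\in[j,j+1]$ gives $a_j\ge c^{j+1}$.

## Appendix B. Properties of the near-maximizers

Call $\xi$ *regular* if it satisfies the Hölder bound in (H) and $a_j>0$ for all $j\ge1$. For regular $\xi$, Dudley's inequality and Gaussian concentration give
$$\mathbb E\sup f^2\le Cd,\qquad \mathbb E\sup_{|x-x'|\le r}|f(x)-f(x')|\le C\sqrt d\,r^{\eta/2},\qquad \mathbb E\sup\Big|\sum_{j>J}f_j\Big|\le C\sqrt d\,J^{-\eta/4}.\tag{1}$$
Let $X_\varepsilon=\{x\in\mathbb S:f(x)\ge f^\star-\varepsilon\sqrt d\}$. For positive, concave, nonincreasing $w$ on $[0,1)$, put
$$Q_\xi(w)=\frac12\Big(\xi'(0)w(0)+\int_0^1\big(\xi''w+1/w\big)\,dq\Big).$$

**Proposition 5** (Chen and Sen, 2017, Theorem 1; in this form, Sellke, 2024b, Proposition 1.1). *If $\xi$ is a nonlinear polynomial with nonnegative coefficients, then $f^\star/\sqrt d\to\min Q_\xi$ in probability.*

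This extends to regular $\xi$. Let $w_J$ minimize the functional of the degree-$J$ truncation $\xi_J$. Since $a_1w_J(0)\le C$, a subsequence converges locally uniformly to some $w$. Fatou's lemma gives
$$Q_\xi(w)\le\lim_J\min Q_{\xi_J}\le\inf Q_\xi.$$
So $w$ is a minimizer, and (1) identifies its value with the limit of $f^\star/\sqrt d$.

Fix a minimizer $w$, and set $L=w(0)$ and $w(1)=w(1^-)$. By concavity,
$$w=w(1)+\int h_s\,\alpha(ds),\qquad h_s(q)=1-\max(q,s),$$
for a locally finite measure $\alpha$ on $[0,1)$.

**Lemma 6.** *If $\xi''(1)>\xi'(1)$ or $\xi''(1)=\infty$, then $\alpha\ne0$. Whenever $\alpha\ne0$, the point $q_0=\min\operatorname{supp}\alpha$ is the smallest solution of $L^2\xi'(q)=q$ in $[0,1)$, and $z:=\alpha(\{q_0\})>0$.*

*Proof.* We follow the first-order conditions of Chen and Sen. Since $h_s\le w/L$, the derivative of $2Q_\xi$ in direction $h_s$ exists. It equals
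$$D(s)=a_1h_s(0)+\int(\xi''-w^{-2})h_s,\qquad\text{so}\qquad D'(s)=\int_0^sw^{-2}-\xi'(s).$$
Adding mass to $\alpha$ shows that $D\ge0$. Removing mass shows that $D=0$ on $\operatorname{supp}\alpha$.

Suppose $\alpha=0$. Then $w\equiv L$, so $L^{-2}=\xi'(1)<\infty$ and $D(s)=\int_s^1(\xi'(q)-q\xi'(1))\,dq$. Under the hypothesis this is negative near $1$, a contradiction.

Now let $\alpha\ne0$. As $D'(0)<0$, we have $q_0>0$ and $D'(q_0)=0$. On $[0,q_0]$, the function $D'(s)=s/L^2-\xi'(s)$ is strictly concave. An earlier zero would make $D$ negative just before $q_0$. So $q_0$ is the smallest solution.

Finally, $D''(q_0)\ge0$. If the inequality is strict, $q_0$ is isolated in the support and hence is an atom. Otherwise the right derivative of $D''$ at $q_0$, which equals $2z/L^3-\xi'''(q_0)$, must be nonnegative. Again $z>0$. ∎

For a polynomial $e(x)=\sum_j\langle E_j,x^{\otimes j}\rangle$, write
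$$\langle f,e\rangle=\sum_ja_j^{-1/2}\langle G_j,E_j\rangle,\qquad\|e\|^2=\sum_j|E_j|^2/a_j.$$
For $P(q)=\sum_{j\ge1}P_jq^j$, let $P_v(x)=P(v\cdot x)$ and
$$\Lambda(P)=P'(0)L+\int P''w=w(1)P'(1)+\int\big(P(1)-P(s)\big)\,\alpha(ds).$$
The next lemma is a standard convexity argument; compare Chen and Sen (2017, Remark 2).

**Lemma 7.** *Fix a polynomial $P$ and a small $\varepsilon>0$. W.h.p., $|\langle f,P_v\rangle/\sqrt d-\Lambda(P)|\le C_P\sqrt\varepsilon$ for all $v\in X_\varepsilon$.*

*Proof.* The process $f(v)+t\langle f,P_v\rangle$ has covariance $\xi+2tP+t^2\sum_jP_j^2q^j/a_j$. Evaluating its functional at $w$ bounds its maximum, w.h.p., by
$$f^\star+\big(t\Lambda(P)+C_Pt^2+o(1)\big)\sqrt d.$$
Take $t=\pm\sqrt\varepsilon$. ∎

**Lemma 8.** *Suppose $\alpha\ne0$. For each $\tau>0$ there is $\varepsilon>0$ such that, w.h.p., some $m$ with $|m|\le1$ satisfies*
$$\big||x-m|^2-(1-q_0)\big|<\tau\qquad\text{for all }x\in X_\varepsilon.$$

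*Proof.* We restrict to successive bands, as Huang and Sellke (2023) do in the opposite regime. Let $u_0=0$ and $u_{i+1}=L^2\xi'(u_i)$. By Lemma 6, $u_i\uparrow q_0$.

It suffices to find, for each $i$, a point $m$ with $|m|^2=u_i$ and $m\cdot x=u_i+o_\varepsilon(1)$ on $X_\varepsilon$. We induct on $i$, over all regular $\xi$ with $\alpha\neq0$. For $i=0$, take $m=0$.

Put $u=u_1=L^2a_1$ and $m_1=\sqrt u\,G_1/|G_1|$. By Lemma 7 with $P(q)=q$, each $x\in X_\varepsilon$ is within $C\sqrt\varepsilon$ of the band
$$\{m_1+\sqrt{1-u}\,x':\ x'\perp m_1,\ |x'|=1\}.$$
By (1), its nearest point in the band is $o_\varepsilon(1)\sqrt d$-optimal there. Given $G_1$, the restriction of $f$ to the band is a constant plus a GP in $x'$. Its covariance is the regular function
$$\tilde\xi(t)=\xi(q)-a_1q,\qquad q=u+(1-u)t.$$

We claim that $w(q)/(1-u)$ minimizes $Q_{\tilde\xi}$. Write any competitor as $\hat w(q)/(1-u)$, and extend $\hat w$ to $[0,u]$ by the constant $\hat w(u)$. A change of variables gives
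$$2Q_{\tilde\xi}\big(\hat w/(1-u)\big)=2Q_\xi(\hat w)-a_1\hat w(u)-u/\hat w(u).$$
The sum of the last two terms is stationary at $\hat w(u)=L$. So the directional derivatives of $Q_{\tilde\xi}$ at $w/(1-u)$ are nonnegative, and convexity proves the claim.

The sequence associated with $\tilde\xi$ is therefore $\tilde u_i=(u_{i+1}-u)/(1-u)$. Induction supplies $\tilde m\perp m_1$ at level $\tilde u_i$. Then $m=m_1+\sqrt{1-u}\,\tilde m$ works at level $u_{i+1}$. ∎

## Appendix C. Proof of Theorem 1

### C.1 The landscape

Let $F=f/\sqrt n$, with spherical gradient $\nabla F$ and spherical Hessian $H$. Under (S), $f$ extends to a stationary process on $\mathbb R^d$. The one-dimensional marginals of its spectral measure have a moment of order above four, bounded independently of $d$. Apply Dudley's inequality and Gaussian concentration to its directional derivatives at dyadic scales. With probability $1-e^{-cd}$, the quantities $|F|$, $|\nabla F|$ and $\|H\|$ are at most $C$, and $H$ is Hölder continuous with dimension-free constants. We work on this event.

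**Lemma 9.** *With probability $1-e^{-cd}$, $F$ has a unique maximizer $x^\star$. Moreover, $r(x)=F(x^\star)-F(x)$ satisfies $|x-x^\star|^2\le Cr(x)$ everywhere, and $r(x)\le C|\nabla F(x)|^2$ wherever $F(x)\ge-3a/4$.*

*Proof.* Call $x$ *$\iota$-indefinite* if $\lambda_{\max}(H)\ge-\iota$ and $\lambda_{\min}(H)\le\iota$. We first exclude such points with small gradient. With $dx$ denoting surface measure, define
$$I=\frac1{\operatorname{vol}B_n(\varepsilon)}\int_{\mathbb S}\mathbf 1\{|\nabla F|\le\varepsilon,\ x\text{ is }2\iota\text{-indefinite}\}\det(|H|+2\iota)\,dx.$$

Suppose $x$ is $\iota$-indefinite and $|\nabla F(x)|\le\iota\varepsilon$. Consider the image under $\exp_x$ of the ellipsoid
$$\{h:|(|H(x)|+\iota)h|\le(1-2\iota)\varepsilon\}.$$
If $\varepsilon$ is small given $\iota$, the indicator equals one on this image. The determinant there is at least $\det(|H(x)|+\iota)$, and the Jacobian of $\exp_x$ is at least $(1-\iota)^n$. Hence $I\ge(1-3\iota)^n$.

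We bound $\mathbb EI$ by the usual Kac–Rice computation. Put $\theta=\xi''(1)/\xi'(1)<1$. At a fixed point,
$$\nabla F\sim N(0,\xi'(1)I_n/n),\qquad H=\sqrt{\xi''(1)}\,(W-YI_n),\qquad Y\sim N\Big(0,\frac{1+\theta}{n\theta}\Big).$$
Here $W$ is a GOE matrix with limiting spectrum $[-2,2]$, and $\nabla F$, $W$, $Y$ are independent.

For fixed $\iota'>0$, the function $\log\det(|W-y|+\iota')$ is $O(1)$-Lipschitz in the underlying standard Gaussians. Its mean is $n(\Phi(y)+o_{\iota'}(1)+o(1))$, uniformly in $y$, where $\Phi$ is the logarithmic potential of the semicircle law. Also $\Pr(\lambda_{\max}(W)\ge2+t)\le e^{-nt^2/4}$. Cauchy–Schwarz given $Y=y$, and $|\mathbb S|=e^{o(n)}(2\pi e/n)^{n/2}$, now give
$$\limsup\frac1n\log\mathbb EI\le\sup_y\Big[\Sigma(y)-\frac{(|y|-2)_+^2}8\Big]+o_\iota(1),\qquad \Sigma(y)=\frac{1+\log\theta}2+\Phi(y)-\frac{\theta y^2}{2(1+\theta)}.$$

For $|y|\le2$, we have $\Phi=y^2/4-1/2$, so $\Sigma$ increases with $|y|$. For $|y|=t+1/t$ with $t\ge1$, we have $\Phi=\log t+1/(2t^2)$. In terms of $\tau=\theta t^2$,
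$$2\Sigma=\log\tau+\frac{1-\theta+\theta/\tau-\tau}{1+\theta},\qquad 2\frac{d\Sigma}{d\tau}=-\frac{(\tau-1)(\tau-\theta)}{(1+\theta)\tau^2}.$$
Thus $\Sigma\le0$, with equality only at $\tau=1$, where $|y|>2$. The penalized supremum is strictly negative. For small $\iota$, Markov's inequality excludes $\iota$-indefinite points with $|\nabla F|\le\iota\varepsilon$, with probability $1-e^{-cd}$.

So $F$ is a Morse function without saddles. Since $\mathbb S$ is connected and $n\ge2$, it has exactly one maximum and one minimum.

If $|\nabla F(x)|$ is below a small constant, local strong concavity or convexity gives a critical point within distance $C|\nabla F(x)|$ of $x$. Its value differs from $F(x)$ by at most $C|\nabla F(x)|^2$. Evaluating at $\pm G_1/|G_1|$ shows that $\max F\ge7a/8$ and $\min F\le-7a/8$, with probability $1-e^{-cd}$. So this critical point is $x^\star$ when $F(x)\ge-3a/4$.

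This proves the second inequality for small gradients, and it is trivial for the others. When $r(x)$ is small, the first inequality follows from the distance bound and $|\nabla F|^2\le Cr$. Otherwise it is trivial. ∎

### C.2 Bounding the regret and the effective dimension

Condition on Lemma 9, on $|F(\bar x_0)|\le a/8$, and on all step-1 noises being at most $a\sqrt n/4$ in absolute value. For $T\le e^{cd}$ with $c$ small, the complementary event adds $O(1)$ to both expectations. Write $r_i=r(\bar x_i)$.

A restart lowers $r_i$ by at least $a/8$, and hence by a constant factor. If there is no restart, then $F(\bar x_i)\ge-3a/4$.

In that case, Stokes' theorem shows that $\mathbb E\hat g$ is the average gradient of $F\circ\exp_{\bar x_i}$ over a ball of radius $\delta_i$. So $|\mathbb E\hat g-\nabla F|\le C\delta_i$. The difference of the two values of $F$ is an odd, $C\delta_i$-Lipschitz function of $u$. Concentration on the sphere therefore gives $\mathbb E|\hat g|^4\le Cd^2/\delta_i^4$.

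By smoothness, $0\le r_{i+1}\le r_i+U$, where $U=-\beta_i\nabla F\cdot\hat g+C\beta_i^2|\hat g|^2$. Using Lemma 9 and $\beta_id=A\delta_i^4$, conditionally on the past,
$$\mathbb EU\le-c\beta_ir_i+C_A\beta_i\delta_i^2,\qquad\mathbb EU^2\le C_A\beta_i(\delta_i^2r_i+\delta_i^4).$$
In both cases,
$$\mathbb Er_{i+1}^2\le(1-c\beta_i)\,\mathbb Er_i^2+C_A\beta_i\delta_i^4,$$
with $c$ independent of $A$. Taking $A=2/c$ gives $\mathbb Er_i^2\le Cd/(i+d)$ by induction.

Iteration $i$ has regret at most $C\sqrt d\,(r_i+\delta_i^2)$. Summing proves the regret bound.

By Taylor's theorem, $k(x,\cdot)$ lies within $C|x-x^\star|^2$, in RKHS norm, of the span of $k(x^\star,\cdot)$ and its $d$ first derivatives. Hence
$$d_{\rm eff}\le d+1+C\sum_t|x_t-x^\star|^4\le d+1+C\sum_{i<T}(r_i^2+\delta_i^4).$$
Taking expectations finishes the proof. ∎

## Appendix D. Proof of Theorem 2

### D.1 Notation

Let $T=\lfloor d^p\rfloor$, and take $q_0$ and $z$ from Lemma 6. We choose small positive parameters in the order
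$$\gamma,\quad\Delta,\quad\iota_1,\quad\iota,\quad\tau,\quad\kappa,$$
and then let $d\to\infty$. Constants written $c$ or $C$ do not depend on these parameters or on $p$. The symbols $O(\cdot)$ and $o(\cdot)$ may. Nothing depends on the learner.

Let $B=d^3$. For a continuous $h$, let $\pi_h=e^{Bh}/\int e^{Bh}$, a density with respect to the uniform probability measure on $\mathbb S$. Given $f$, draw $v$ and $x$ independently from $\pi_f$. By (1), w.h.p. $f\ge f^\star-1/(2d)$ on a cap of measure $e^{-Cd\log d}$. Hence
$$f(v)\ge f^\star-1/d\quad\text{w.h.p.}\tag{2}$$

Let $f'$ be a copy of $f$, independent of $(f,v,x)$. Let $g=f+\kappa f'$, regarded as its sequence of coefficient tensors. Then $g/\sqrt{1+\kappa^2}$ has the law of $f$, and w.h.p. it is uniformly within $C\kappa\sqrt d$ of $f$. Apply Lemma 8 to it, and choose $m=m(g)$ measurably, with $m=0$ if the lemma's event fails.

Call a point $v$ *good* if $\big||v-m|^2-(1-q_0)\big|\le\tau$. For $\kappa$ small given $\tau$, the sample $v$ is good w.h.p.

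Take $\tau\le(1-q_0)/2$ and set $R=3/\sqrt{1-q_0}$. For good $v$, define
$$\rho(x)=\frac{(v-m)\cdot(x-m)}{|v-m|^2}.$$
Then, on $\mathbb S$,
$$\rho(v)=1,\qquad|\rho|\le R,\qquad(\rho(x)-1)^2\le R^2(1-v\cdot x).\tag{3}$$
If $x$ is also good, polarization gives, for $\tau$ small enough,
$$\Big|\rho(x)-\frac{v\cdot x-q_0}{1-q_0}\Big|\le\frac\iota4.\tag{4}$$

### D.2 Changes of measure

Let $e=e_{g,v}$ be a measurable family of polynomials, with bounded degree and norm for each $d$. Put
$$S(e)=\langle f,e\rangle-\langle f',e\rangle/\kappa,\qquad\|e\|_\kappa^2=(1+\kappa^{-2})\|e\|^2.$$
Given $g$, the entries of the tensors $G_j$ are independent Gaussians of variance $\kappa^2/(1+\kappa^2)$. Shift them for fixed $(g,v)$, and then integrate over $v$. For every $\Psi\ge0$, this gives
$$\int\mathbb E\Big[\Psi(f+e,g,v)\exp\big(-S(e)-\tfrac12\|e\|_\kappa^2\big)\Big]dv=\int\mathbb E\,\Psi(f,g,v)\,dv.\tag{5}$$
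In (5), $v$ is an integration variable. The shift leaves $g$, and hence $m$, unchanged.

For the random samples $v$ and $x$, Gaussian integration by parts given $g$ yields
$$\mathbb ES(e)=B\,\mathbb E[e(v)-e(x)].\tag{6}$$

Call the family *peaked* if each $e_{g,v}$ attains its maximum over $\mathbb S$ at $v$. Then $\pi_{f+e}(v)\ge\pi_f(v)$. Taking $\Psi(h,g,v)=\psi(h)\pi_h(v)$ in (5) gives, for every $\psi\ge0$,
$$\mathbb E\,\psi(f)\ge\mathbb E\Big[\psi(f+e)\exp\big(-S(e)-\tfrac12\|e\|_\kappa^2\big)\Big].\tag{7}$$
Apply this with $\psi=1$ to $e/\sup\|e\|_\kappa$. We obtain, for peaked families,
$$\mathbb E\,(S(e)_-)^2\le4\sup\|e\|_\kappa^2.\tag{8}$$

### D.3 The competing peaks

For a function $h$ of $(g,v,x)$, define $\Gamma[h]=(B/\sqrt d)\,\mathbb Eh$. We identify events with their indicators.

**Lemma 10.** *Under the weighted measure $(1-v\cdot x)\Gamma$, the distribution of $v\cdot x$ converges weakly to $w(1)\delta_1+(1-q)\alpha(dq)$, which has mass $L$. The mass of the event that $v$ or $x$ is not good tends to zero.*

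*Proof.* Let $P$ be a polynomial with $P(0)=0$. By (6) and the independence of $f'$ and $v$,
$$\Gamma[P(1)-P(v\cdot x)]=\mathbb E\langle f,P_v\rangle/\sqrt d\longrightarrow\Lambda(P).$$
The limit follows from Lemma 7, (2) and boundedness in $L^2$. Every polynomial has the form $(P(1)-P(q))/(1-q)$, so the first claim follows.

For the linear function $l(x)=v\cdot x$, we have
$$\mathbb ES(l)^2\le(d+\kappa^{-2})/a_1.\tag{9}$$
Apply (6) to $\mathbf 1\{v\text{ not good}\}\,l$ and use Cauchy–Schwarz. This proves the second claim for $v$. The claim for $x$ follows by symmetry. ∎

### D.4 The two perturbations

Take $\gamma\le(R+1)^{-2}$. Choose $\Delta\le1/4$ so that
$$\alpha\big((q_0,\ q_0+2\Delta(1-q_0)]\big)\le\gamma.\tag{10}$$
This is possible because the intervals decrease to the empty set. It is the step that replaces an overlap gap.

**A switch.** The polynomial
$$u(t)=1-(1-t^2)^2(1-t^2/R^2)^{\lceil R^2\rceil}$$
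maps $[-R,R]$ into $[0,1]$, vanishes there only at $0$, and satisfies $1-u(t)\le C(t-1)^2$. Put
$$\vartheta=\tfrac12\min_{\Delta\le|t|\le R}u(t),\qquad N=\lfloor c_0\log d\rfloor,\qquad\chi(t)=\Pr\big(\mathrm{Bin}(N,u(t))\ge\vartheta N\big),$$
where $c_0>0$ depends only on $\xi$ and is fixed below. Then $\chi$ is a polynomial with $0\le\chi\le1$ on $[-R,R]$ and $\chi(1)=1$. Chebyshev's inequality gives
$$1-\chi(t)\le O(1/N)\,(t-1)^2\qquad(\Delta\le|t|\le R).\tag{11}$$
Also $\chi\le(2u^\vartheta)^N$. So we can choose $\iota_1\le\Delta$, independent of $d$, with
$$\chi(t)\le d^{-p-1}\qquad(|t|\le\iota_1).\tag{12}$$
Set $\iota_2=\iota_1(1-q_0)/2$ and $\iota=\iota_2^2/32$.

**A plateau.** Let $\varphi:\mathbb R\to[0,1]$ be continuous, equal to $1$ for $|t|\le\iota/2$ and to $0$ for $|t|\ge\iota$. There is a polynomial $b$, independent of $d$, with
$$1-\varphi(t)\le b(t)\le1-\varphi(t)+\gamma(t-1)^2\qquad(|t|\le R).\tag{13}$$
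To obtain it, approximate the continuous function $\gamma/2-\varphi(t)/(t-1)^2$ within $\gamma/2$, multiply by $(t-1)^2$, and add $1$. Note that $b(1)=1$ and $0\le b\le2$.

From now on, $b$ and $\chi$ denote $b\circ\rho$ and $\chi\circ\rho$ when $v$ is good, and zero otherwise. Define
$$s=\frac{4(p+1)\log d}{z\sqrt d},\qquad e=\gamma\chi-b(1-\chi),$$
$$f^\downarrow=f-sb,\qquad f^\uparrow=f^\downarrow+s(b+\gamma)\chi=f+se.$$
The family $e$ is peaked, since $e\le\gamma=e(v)$ for good $v$.

The univariate switch has degree at most $CN$, and the absolute values of its coefficients sum to at most $C^N$. Since $a_j\ge c^{j+1}$, we have $\|\rho^j\|\le C^{j+1}$. Thus $\|e\|_\kappa=O(C^N)$. We fix $c_0$ so that
$$\|b\|_\kappa=O(1),\qquad\|e\|_\kappa=O(d^{1/4}).\tag{14}$$

**Lemma 11.** *There are $p_0,C_1>0$, depending only on $\xi$, such that for small $\gamma$ and large $d$,*
$$\Pr\big(S(b)\ge z\sqrt d/4\big)\ge p_0,\qquad\mathbb E\,S(e)_+\le C_1\gamma\sqrt d.$$

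*Proof.* All $\Gamma$-integrals below are restricted to good $v$. By (3), $|\rho(x)|\le\Delta$ implies $2R^2(1-v\cdot x)\ge1$. By Lemma 10, this region has $\Gamma$-mass at most $C$, and its part where $x$ is not good has mass $o(1)$. Also $\Gamma[(\rho-1)^2]\le C$.

By (6), (13), (4) and Lemma 10,
$$\mathbb ES(b)/\sqrt d=\Gamma[1-b]\ge\Gamma[|\rho|\le\iota/2]-C\gamma\ge z-C\gamma-o(1)\ge z/2.$$
For good $v$, we have $1-b(x)\le\varphi(\rho(x))\le2R^2(1-v\cdot x)$. So the family $\mathbf 1\{v\text{ good}\}\,2R^2l-b$ is peaked, with norm $O(1)$. By (8) and (9),
$$\mathbb E\,(S(b)_+)^2\le Cd+O(1).$$
Cauchy–Schwarz now gives
$$z/2\le z/4+C\Pr\big(S(b)\ge z\sqrt d/4\big)^{1/2},$$
which is the first claim.

Next, $e(v)-e(x)=(\gamma+b(x))(1-\chi(x))$ for good $v$. By (6), (11) and (13),
$$\mathbb ES(e)/\sqrt d\le3\gamma\,\Gamma[|\rho|\le\iota/2]+3\,\Gamma[\iota/2<|\rho|<\Delta]+O(1/N).$$
In the middle term, when $x$ is good, (4) confines $q=v\cdot x$ to the closed set
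$$\iota/4\le|q-q_0|/(1-q_0)\le2\Delta.$$
This set contains neither $q_0$ nor $1$. By Lemma 10 and (10), its $\Gamma$-mass is at most $\gamma+o(1)$. Hence $\mathbb ES(e)\le C\gamma\sqrt d$. Finally, $\mathbb E\,S(e)_-=O(d^{1/4})$ by (8) and (14). ∎

### D.5 Bounding the probability of finding $v$

For good $v$, say that a run *hits* $v$ if $|\rho(x_t)|\ge\iota_1$ for some $t\le T$. Let $\mathrm{Hit}(h,g,v)$ be the probability of this when the learner is run on $h$, with its own randomness and noise independent of $(f,g,v)$. Set it to zero if $v$ is not good.

**Lemma 12.** *With probability at least $p_0-o(1)$, $v$ is good and the run on $f^\downarrow$ does not hit $v$.*

*Proof.* Define a symmetric relation and a local density by
$$v\sim v'\iff|(v-m)\cdot(v'-m)|\ge4\iota,\qquad\lambda_h(v)=\frac{\exp(Bh(v))}{\int_{v'\sim v}\exp(Bh(v'))\,dv'}.$$
If $v$ is good and $v'\sim v$, then $|\rho(v')|\ge\iota$, so $b(v')\ge1=b(v)$. Therefore
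$$\lambda_{f^\downarrow}(v)\ge\pi_f(v).\tag{15}$$

Fix a query $y\in\mathbb S$, and let $V_y$ be the set of good points that it hits. Suppose $v_1,\dots,v_M\in V_y$ are pairwise unrelated. Each satisfies $|(v_i-m)\cdot(y-m)|\ge\iota_2$. With suitable signs,
$$M\iota_2\le2\Big|\sum_i\pm(v_i-m)\Big|\le4\sqrt{M+\iota M^2}.$$
Since $\iota=\iota_2^2/32$, this gives $M\le1/\iota$.

We now use the Caro–Wei argument. If $V_y$ has positive measure, let $\mu$ be $\pi_h$ conditioned on $V_y$. Draw an infinite i.i.d. sequence from $\mu$, and keep each point that is unrelated to all earlier points. The kept points are pairwise unrelated, and their expected number is $\int\mu(dv)/\mu\{v':v'\sim v\}$. Hence, for every $h$,
$$\int_{V_y}\lambda_h(v)\,dv\le\int\frac{\mu(dv)}{\mu\{v':v'\sim v\}}\le\frac1\iota.$$
Summing over the $T$ queries gives $\int\mathrm{Hit}(h,g,v)\lambda_h(v)\,dv\le T/\iota$.

Apply (5) with $\Psi=\mathrm{Hit}\cdot\lambda$ and the shift $-sb$, and use (15). We obtain
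$$\mathbb E\Big[\mathrm{Hit}(f^\downarrow,g,v)\exp\big(sS(b)-\tfrac12s^2\|b\|_\kappa^2\big)\Big]\le T/\iota.$$
On the event $S(b)\ge z\sqrt d/4$, the point $v$ is good and the exponential is at least $(1-o(1))d^{p+1}$. This event and a hit therefore occur together with probability $O(1/d)$. Lemma 11 finishes the proof. ∎

### D.6 Bounding the regret

At a query that does not hit $v$, (12) gives $|f^\uparrow-f^\downarrow|\le3sd^{-p-1}$. Given $(f,g,v)$, couple the runs on the two functions, using a maximal coupling for each observation. They separate before a hit with probability at most $3Tsd^{-p-1}/\sigma=o(1)$. So Lemma 12 also holds for the run on $f^\uparrow$.

Suppose $v$ is good, this run does not hit $v$, and (2) holds. Then for all $t\le T$,
$$f^\uparrow(x_t)\le f^\star+sd^{-p-1},\qquad f^\uparrow(v)\ge f^\star-1/d+\gamma s.$$
For large $d$, every round therefore has regret at least $\gamma s/2\ge d^{-1/2}$.

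Let $\psi(h)$ be the probability that the learner, run on $h$, has regret at least $d^{-1/2}$ in each of the $T$ rounds. We have shown that $\mathbb E\,\psi(f^\uparrow)\ge p_0/2$.

By Lemma 11 and Markov's inequality, $S(e)\le4C_1\gamma\sqrt d/p_0$ outside an event of probability at most $p_0/4$. By (14), $s^2\|e\|_\kappa^2=o(1)$. Applying (7) to the peaked family $se$ gives
$$\mathbb E\,\psi(f)\ge\frac{p_0}8\exp\Big(-\frac{4C_1\gamma s\sqrt d}{p_0}\Big)=\frac{p_0}8\,d^{-16C_1(p+1)\gamma/(zp_0)}.$$
The constants $C_1$, $z$ and $p_0$ do not depend on $\gamma$. Choose $\gamma$ so that $16C_1(p+1)\gamma/(zp_0)\le\zeta/2$. Then $\mathbb E\,\psi(f)\ge d^{-\zeta}$ for all large $d$. ∎
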